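# Pair delocalization far beyond the one-particle localization length in a disordered quantum walk with Cauchy random interaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove the two-particle delocalization effect predicted by Shepelyansky in a one-dimensional discrete-time model. Two fermions move on a ring of $N$ weak scatterers with random phases, and their on-site interaction has independent Cauchy distributed strengths of unit width. The one-particle states are localized on a scale $L$. For $L\to\infty$ and $L^{1+\varepsilon}\le N\le L^{2-\varepsilon}$, a pair started on one site has size at most $L^{1+o(1)}$ in the long-time average, yet it spreads over $NL^{-o(1)}$ sites. On larger rings of polynomial size, a typical pair state has a small relative amplitude at any given site beyond the distance $L^{2+\varepsilon}$. The proof reduces the problem to a band matrix with Cauchy diagonal elements, which are eliminated one at a time.

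---

Two interacting particles in a disordered chain are expected to travel together much farther than either can travel alone. Following Dorokhov's work on bound pairs, Shepelyansky predicted that a short-range interaction replaces the localization length $L$ by a length of order $L^2$, and Imry obtained the same law from a scaling argument [1]. The effect was supported by a $\sigma$ model and by numerical work [2,3], also for quantum walks [4]. Its exponent, and for some time its existence, were disputed [5]. The rigorous few-particle theory establishes localization at strong disorder or weak interaction [6]. To our knowledge, no enhancement has been proved for an Anderson localized chain with nearest-neighbor hopping.

Von Oppen, Wettig and Müller reduced the problem to a band matrix on the doubly occupied sites, with Cauchy-like elements [3]. This was one motivation for Frahm's study of Cauchy band matrices [7]. He observed that Cauchy diagonal elements are equivalent to uniform scattering phases, and that they can be averaged while an *arbitrary* coupling matrix is kept fixed. We apply this observation to the true two-particle coupling matrix. Its roughly $NL$ significant elements are functions of only $N$ random variables, so the delocalization theorem for band matrices with independent elements [8] does not apply.

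We perform the average by successive elimination, and several ideas come from recent one-particle work. The resistor network associated with Cauchy disorder appears in Sabot's paper [9]. The identity (11) below appears, in a slightly different form, in [10]. The joint control of an inverse Laplacian and of fourth moments, and the removal of exceptional sites by a drift argument, occur in [11]. Our matrix martingale is modeled on that of Kyng and Sachdeva [12]. The new steps are the analysis of the two-particle coupling matrix and a procedure, based on (25), that turns averaged bounds on it into bounds on every remaining element.

Our model is a quantum walk on the ring $\mathbb Z_N$, with states $|x,\pm\rangle$ for the two directions of motion. One time step is $F=F_0\mathcal C$, where $\mathcal C$ acts at each site separately:

$$
F_0|x,\pm\rangle=|x\pm1,\pm\rangle,\qquad
\mathcal C_x=\begin{pmatrix}\sqrt{1-\lambda^2}&-\lambda e^{-i\theta_x}\\ \lambda e^{i\theta_x}&\sqrt{1-\lambda^2}\end{pmatrix}. \tag{1}
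$$

The $\theta_x$ are independent and uniform. We put $L=\lambda^{-2}$.

Two free fermions evolve by $V=F\otimes F$ on the antisymmetric subspace. A doubly occupied site is the state $|x\rangle=|x,+\rangle\wedge|x,-\rangle$. The interacting evolution is $VD$, with

$$
D=1+\sum_x(d_x-1)|x\rangle\langle x|,\qquad d_x=\frac{1+iU_x}{1-iU_x}. \tag{2}
$$

The $U_x$ are standard Cauchy variables, independent of each other and of the $\theta_x$. Equivalently, the $d_x$ are independent uniform phases.

We start the pair in $|0\rangle$. Let $\psi$ run over the normalized nonzero projections of $|0\rangle$ on the eigenspaces of $VD$, and write $\psi(x)=\langle x|\psi\rangle$. The long-time average probability of a set $\Lambda$ of configurations is

$$
\bar P(\Lambda)=\sum_\psi|\psi(0)|^2\,\|1_\Lambda\psi\|^2. \tag{3}
$$

By *the pair state* we mean the random vector obtained by drawing the disorder and then choosing $\psi$ with probability $|\psi(0)|^2$.

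**Theorem.** *Fix $a>0$ and let $L\to\infty$.*

*(a) Let $L^{1+\varepsilon}\le N\le L^{2-\varepsilon}$ with $0<\varepsilon<1/2$ fixed. With probability tending to one, the pair state has weight $o(1)$ on configurations where the particles are more than $L^{1+a}$ apart, and*

$$
|\psi(0)|^2\le \frac{L^a}{NL}. \tag{4}
$$

*(b) Let $L^2\le N\le L^C$ with $C$ fixed, and let $y$ be a site at distance $|y|\ge L$ from $0$. With probability tending to one, at a rate uniform in $y$,*

$$
|\psi(y)|^2\le \frac{L^{2+a}}{|y|}\,|\psi(0)|^2. \tag{5}
$$

By (3) and (4), $\bar P(\Lambda)\le L^a|\Lambda|/(NL)+o(1)$ in probability, for all $\Lambda$ simultaneously. Since the particles stay together, the probability of finding either of them in any set of $NL^{-3a}$ sites tends to zero. Without interaction, Lemma 1 below confines both to a distance $O(L\log^4L)$ from the origin for all times, up to a negligible tail. Part (b) shows that pair states cease to be uniform on the predicted scale $L^2$.

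In the proof, $c$ and $C$ denote positive constants. *With high probability* means with probability $1-O(L^{-q})$ for every $q$. We write $X\prec Y$ if, for every $b>0$, $|X|\le L^bY$ with high probability, uniformly in the parameters. A quantity is *negligible* if it is $\prec L^{-q}$ for every $q$.

We use two standard inequalities. Let $M_k$ be a Hermitian $n\times n$ martingale with $M_0=0$, increments of norm at most $b$, and predictable quadratic variation of norm at most $v$. Then [13]

$$
\mathbb P\big(\max_k\|M_k\|\ge x\big)\le2n\exp\Big(-\frac{x^2}{2v+2bx/3}\Big). \tag{6}
$$

For a Lipschitz function of any number of independent uniform angles and $p\ge2$, one has [14]

$$
\mathbb E|f-\mathbb Ef|^p\le C_p\,\mathbb E|\nabla f|^p. \tag{7}
$$

We begin with the reduction to the doubly occupied sites. Let $\iota e_x=|x\rangle$. For $|z|\le1$, with $1-zV$ invertible, put

$$
G=(1-zV)^{-1},\qquad g=\iota^\dagger G\iota,\qquad S(z)=1-g^{-1}. \tag{8}
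$$

We have $\operatorname{Re}G\ge1/2$, with equality for $|z|=1$. Hence $S$ is a contraction, and it is unitary for $|z|=1$.

It is also symmetric. Indeed, $\langle y|V^t|x\rangle$ is the determinant of the $2\times2$ block $(F^t)_{yx}$. If $\sigma$ reverses the direction of motion, then $F^T=(\sigma\mathcal C)F(\sigma\mathcal C)^{-1}$, and $\sigma\mathcal C$ has determinant $-1$ at every site.

Suppose $zVD\psi=\psi$. Put $u=\iota^\dagger\psi$, $d=\operatorname{diag}(d_x)$ and $\chi=(d-1)u$. Then

$$
(1-zV)D\psi=\iota\chi,\qquad du=g\chi,\qquad u=S\,d\,u. \tag{9}
$$

With $g=(1+iH)/2$, this reads $\big(H+\operatorname{diag}(1/U_x)\big)\chi=0$. We thus have a real symmetric coupling matrix with an independent Cauchy diagonal, which is the setting of [7].

We call the sites *channels*. To *close* channel $j$ is to reveal $d_j$ and eliminate $u_j$ from $u=Sdu$. The remaining open channels satisfy the same equation, with the symmetric unitary matrix

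$$
S_{xy}\ \to\ S_{xy}+\zeta s_xs_y,\qquad s_x=S_{xj},\qquad \zeta=\frac{d_j}{1-d_jS_{jj}}\qquad(x,y\ne j). \tag{10}
$$

Let $w=\|s\|^2=1-|S_{jj}|^2$ and $p_x=|s_x|^2/w$. If $w=0$, the other elements do not change. Otherwise

$$
\mathbb E\zeta=\mathbb E\zeta^2=0,\qquad \mathbb E|\zeta|^2=1/w,\qquad |\zeta|\le2/w .
$$

The matrix $T_{xy}=|S_{xy}|^2$ is symmetric and stochastic. For real $f$, let

$$
\mathcal E(f)=\tfrac12\sum_{x,y}T_{xy}(f_x-f_y)^2=\langle f,(1-T)f\rangle,\qquad \bar f=\sum_{x\ne j}p_xf_x .
$$

Closing $j$ changes this form by

$$
\Delta\mathcal E(f)=-w(f_j-\bar f)^2-2\operatorname{Re}\Big[\zeta\sum_{x,y\ne j}\overline{S_{xy}}\,s_xs_y(f_x-\bar f)(f_y-\bar f)\Big]. \tag{11}
$$

To check this, subtract a constant so that $\bar f=0$ and expand (10). The remaining terms cancel because $\sum_{y\ne j}\overline{S_{xy}}s_y=-\overline{s_x}S_{jj}$ and $w|\zeta|^2=1+2\operatorname{Re}(\zeta S_{jj})$. In particular, $\mathcal E(f)$ is a supermartingale.

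To estimate $S$ we need two facts about one particle. The proof of the first follows an idea of Black, Drogin and Hernández [15]. Let $\varphi_\mu$ be an orthonormal eigenbasis of $F$, with eigenvalues $e^{i\omega_\mu}$.

**Lemma 1.** *Let $L^{1+c}\le N\le L^C$. Simultaneously for all integers $t$,*

$$
\|F^t-F_0^t\|\prec\lambda\sqrt{|t|}. \tag{12}
$$

*With high probability, every $\varphi_\mu$ is bounded by $2e^{-\log^2L}$ outside an arc of length $\ell=6L\log^4L$.*

*Proof.* Write $\mathcal C=1+B+O(\lambda^2)$, where $B$ is the off-diagonal part, and let $B_t=\sum_{s<t}F_0^{-s}BF_0^s$. For $t\le L$, this is the sum over $x$ of the independent centered matrices

$$
\lambda e^{i\theta_x}\sum_{s<t}|x+s,-\rangle\langle x-s,+|\;-\;\text{h.c.}
$$

Each has norm $\lambda$, and their total variance is $\lambda^2t$. By (6), with high probability $\|B_t\|\le\lambda\sqrt t\log^2L$ for all such $t$.

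The remainder $e(t)=\|F_0^{-t}F^t-1-B_t\|$ satisfies

$$
e(1)\le\lambda^2,\qquad e(2t)\le2e(t)+\big(\|B_t\|+e(t)\big)^2 .
$$

By induction, $e(t)\le C\lambda^2t\log^5L\le\lambda\sqrt t\log^2L$ for powers of two up to $cL/\log^6L$. Binary expansion gives (12) for all $t$ in this range. For larger $t$ it is trivial, and negative $t$ follow by taking adjoints.

Now fix a quasi-energy, and let $\mathfrak t$ be the transmission amplitude of a segment of $n=\lceil L\log^4L\rceil$ scatterers. Adding a scatterer with phase $\theta$ multiplies $|\mathfrak t|$ by $\sqrt{1-\lambda^2}/|1-\rho e^{i\theta}|$, where $|\rho|\le\lambda$ and $\rho$ is independent of $\theta$. The mean logarithm of this factor is $\frac12\log(1-\lambda^2)$, which identifies $L$ as the localization length. Its mean is at most $1-\lambda^2/5$, so $\mathbb E|\mathfrak t|\le e^{-n/(5L)}$.

Consider the two segments adjacent to a bond, with transmission amplitudes $\mathfrak t,\mathfrak t'$ and reflection amplitudes $\mathfrak r,\mathfrak r'$ towards the bond. A normalized eigenfunction is at most $(|\mathfrak t|+|\mathfrak t'|)/|1-\mathfrak r\mathfrak r'|$ on that bond. With $\kappa=e^{-\log^2L}$, call the quasi-energy resonant there if $\max(|\mathfrak t|,|\mathfrak t'|)\ge\kappa^2$ or $|1-\mathfrak r\mathfrak r'|\le\kappa$.

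The law of $\mathfrak r\mathfrak r'$ is rotation invariant, so a given quasi-energy is resonant with probability $O(\kappa)$. The amplitudes are rational functions of degree $O(n)$, so the resonant set consists of $O(n)$ closed arcs. For bonds more than $2n$ apart these sets are independent. If they meet, one of them is the whole circle or contains an endpoint of the other, which has probability $O(n\kappa)$. A union bound over pairs of bonds completes the proof. ∎

Let $V_0=F_0\otimes F_0$, and define two more isometries into the full tensor product:

$$
\iota_1e_x=|x,+\rangle\otimes|x,-\rangle,\qquad \iota_2e_x=-|x-1,-\rangle\otimes|x+1,+\rangle .
$$

For $\jmath\in\{\iota,\iota_1,\iota_2\}$, $|z|=1$, and $t\le L$ a power of two, we claim that for all vectors $\chi$

$$
\Big\|\sum_{s<t}(zV)^s\jmath\chi\Big\|=\big(\sqrt t+O_\prec(\lambda t)\big)\|\chi\|. \tag{13}
$$

For $V_0$ the terms are orthogonal, and there is no error. For $V$, write the sum as $\prod_{2^k<t}\big(1+(zV)^{2^k}\big)$ and replace the factors by free ones in order of increasing $k$. By (12), each replacement costs $\prec(t/2^k)\cdot\lambda2^{k/2}\cdot2^{k/2}=\lambda t$. This proves (13).

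Taking $t$ of order $L$ in (13), and arguing in the same way for one particle, we obtain

$$
\|P\jmath\|\prec\lambda,\qquad \#\{\mu:\omega_\mu\in\mathcal I\}\prec N\lambda^2. \tag{14}
$$

Here $\mathcal I$ is any spectral arc of length $O(\lambda^2)$, and $P$ is the spectral projection of $V$ on it.

We next show that quantities conserved by the free pair are almost conserved by $S$. For an isometry $\jmath$, put $\mathcal K=V(1-\jmath\jmath^\dagger)$ and $\mathcal R=(1-z\mathcal K)^{-1}$. The resolvent identity gives $\jmath^\dagger\mathcal R=(\jmath^\dagger G\jmath)^{-1}\jmath^\dagger G$. Therefore, for $|z|<1$,

$$
S=z\,\jmath^\dagger\mathcal R\,\jmath'=\sum_{t\ge1}z^t\jmath^\dagger\mathcal K^{t-1}\jmath',\qquad(\jmath,\jmath')=(\iota,V\iota). \tag{15}
$$

The coefficient of $z^t$ is the amplitude for the next collision to occur after $t$ steps. Denote the average over $\arg z$ by $\langle\cdot\rangle_z$. Since $1-\mathcal K^\dagger\mathcal K=\jmath\jmath^\dagger$ and $1-\mathcal K\mathcal K^\dagger=\jmath'\jmath'^\dagger$, telescoping gives

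$$
\langle\mathcal R^\dagger\jmath\jmath^\dagger\mathcal R\rangle_z\le1,\qquad
\langle\mathcal R\jmath'\jmath'^\dagger\mathcal R^\dagger\rangle_z\le1. \tag{16}
$$

For $t<N/4$ the particles keep their order until they collide. The corresponding terms of (15) are therefore unchanged if we take distinguishable particles and $(\jmath,\jmath')=(\iota_1,\iota_2)$. The vectors $\mathcal K^{t-1}\jmath'e_x$ in the two descriptions are related by an isometry. Whenever $|z|^{N/4}$ is negligible, (15) and (16) thus also hold for $(\iota_1,\iota_2)$, up to negligible errors.

Let $Z$ commute with $V$, and let $X,X'$ be $N\times N$ matrices. Put

$$
Y_1=Z\jmath-\jmath X,\qquad Y_2=\jmath^\dagger Z-X\jmath^\dagger,\qquad Y_3=Z\jmath'-\jmath'X' .
$$

From $[Z,\mathcal R]=z\mathcal RV(\jmath Y_2-Y_1\jmath^\dagger)\mathcal R$ we find

$$
XS-SX'=-z(\jmath^\dagger G\jmath)^{-1}Y_2\mathcal R\jmath'+z\,\jmath^\dagger\mathcal R\,(Y_3-VY_1S).
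$$

As $\|(\jmath^\dagger G\jmath)^{-1}\|\le2$, (16) yields

$$
\big\langle\|XS-SX'\|_{\rm HS}^2\big\rangle_z\le C\sum_{k=1}^3\|Y_k\|_{\rm HS}^2. \tag{17}
$$

For a first application, let $\xi\ge L$. Let $f$ have Lipschitz constant $O(1/\xi)$ and be constant outside an arc of length $O(\xi)$. Choose $x_\mu$ in the localization arc of $\varphi_\mu$, and put

$$
\tilde f=\sum_\mu f(x_\mu)|\varphi_\mu\rangle\langle\varphi_\mu|,\qquad Z=\tfrac12(\tilde f\otimes1+1\otimes\tilde f),\qquad X=X'=f .
$$

By Lemma 1, $\|(\tilde f-f_x)|x,\pm\rangle\|\prec L/\xi$, and this norm is negligible except at $O_\prec(\xi)$ sites. Hence (17), for $(\iota,V\iota)$, gives

$$
\mathbb E\Big\langle\sum_{x,y}|S_{xy}|^2(f_x-f_y)^2\Big\rangle_z\prec\frac{L^2}{\xi}. \tag{18}
$$

The bound is uniform in $|z|<1$, and so holds also for $|z|=1$.

We can already prove part (b). For $t\ge1$, $\langle0|(VD)^t|0\rangle$ is a polynomial in $d_0$ without constant term, so its mean over $d_0$ vanishes. Consequently, if $1/z$ is the eigenvalue of the pair state, then

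$$
z\ \text{is uniform on the circle and independent of}\ (\theta_x)_x\ \text{and}\ (d_x)_{x\ne0}. \tag{19}
$$

Close all channels except $0$ and $y$, and take $f_0=1$, $f_y=0$, $\xi=|y|$. By (11) and (18), the remaining $2\times2$ matrix has $\mathbb E|S_{y0}|^2\prec L^2/|y|$. Moreover,

$$
|u_y|=\frac{|S_{y0}|\,|u_0|}{|1-d_yS_{yy}|},
$$

and the denominator is below $L^{-a/4}$ with probability $O(L^{-a/4})$. Markov's inequality gives (5).

From here on we assume the hypotheses of part (a). We first study $S$ with a weak damping. Fix $|z|=1$ and set

$$
K=L^{\min(\varepsilon/4,\,1/200)},\qquad M=\lfloor L^{9/10}\rfloor,\qquad z'=\Big(1-\frac1{KL}\Big)z .
$$

Write $S'=S(z')$ and $T'_{xy}=|S'_{xy}|^2$. With $\tau e_x=e_{x+1}$, let $\hat S$ and $\hat T$ be the averages of $\tau^mS'\tau^m$ and $\tau^mT'\tau^m$ over $|m|\le M$. Then $\hat S$ is a symmetric contraction, and $|\hat S_{xy}|^2\le\hat T_{xy}$. Below, $J$ denotes an arc of at most $2L$ sites.

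**Lemma 2.** *The following estimates hold uniformly in $z$ and $J$.*

*(i) The quantities $\max_{x,y}|\hat S_{xy}|$ and $\|\hat T-\mathbb E\hat T\|$ are $\prec1/K$, and*

$$
\|(S'-\hat S)1_J\|_{\rm HS}^2+\sum_{x\in J,\,y}\big(\hat T_{xy}-|\hat S_{xy}|^2\big)\prec L/K .
$$

*(ii) For $1\le r\le K$,*

$$
\sum_{x\in J,\,y}T'_{xy}\min\Big(1,\frac{|x-y|^2}{r^2L^2}\Big)\prec\frac L{r^2}.
$$

*(iii) For $|x-y|\le4L$ one has $\mathbb E\hat T_{xy}\ge c/L$. If $\beta\ge1/K$ and a set $Y$ has at most $\beta L$ points in each arc of length $L$, then $\sum_{y\in Y}\mathbb E\hat T_{xy}\prec\beta^{1/3}$.*

*(iv) Let $1\le k\le K$, and let $P$ project on $|1-zV|\le1/(kL)$. For a deterministic set $\Lambda$ of at least $L^2$ configurations inside an arc of length $KL$,*

$$
\operatorname{tr}(1_\Lambda P)\prec|\Lambda|/(kL).
$$

*Proof.* The terms of (15) with $t>K^{3/2}L$ are negligible, and a particle moves one site per step. Up to negligible errors, the matrices are therefore banded and depend only on nearby scatterers. It suffices to work on a ring of $N_0=\lfloor K^2L\rfloor$ sites. This also covers the operator norm in (i), since a banded matrix is bounded by a constant times its largest principal submatrix on an arc of a few bandwidths. On this smaller ring we use

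$$
S'=z'(\iota_1^\dagger G\iota_1)^{-1}\iota_1^\dagger G\iota_2,\qquad G=G(z'). \tag{20}
$$

We start with a gradient estimate. A dot denotes differentiation along a unit vector in the space of the $\theta_x$. Then $\dot F=Fq$ with $q=\mathcal C^\dagger\dot{\mathcal C}$, where $\|\dot{\mathcal C}\|_{\rm HS}=\sqrt2\lambda$ and $\|q-\dot{\mathcal C}\|_{\rm HS}\le C\lambda^2$.

Since $\dot{\mathcal C}$ reverses the direction of motion, the matrices $F_0^{-s}\dot{\mathcal C}F_0^s$ with $0\le s\le L$ have disjoint supports. Also $\|F^s-F_0^s\|\le C\lambda s$. For every real $\omega$ and $m\le L$, it follows that

$$
\Big\|\frac1m\sum_{s<m}e^{i\omega s}F^{-s}qF^s\Big\|_{\rm HS}\le C\lambda\big(m^{-1/2}+\lambda m\big).
$$

Take $m\asymp\lambda^{-2/3}$. Then the sum of $|\langle\varphi_\mu,q\varphi_\nu\rangle|^2$ over $\omega_\mu-\omega_\nu=\omega+O(\lambda^2)$ is $O(\lambda^{8/3})$.

Partition the spectral circle into arcs of length $\asymp\lambda^2$, with projections $P_i$ for $V$. By (14), the energy of the undifferentiated particle can be chosen in $O_\prec(K^2)$ ways in each block of $\dot V$. Thus

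$$
\|P_i\dot VP_j\|_{\rm HS}\prec K\lambda^{4/3},\qquad \operatorname{rank}P_i\prec K^4L,\qquad \sum_i\|GP_i\|\prec KL .
$$

Insert these bounds and (14) in $\dot G=z'G\dot VG$, and use (20). We obtain

$$
\|\dot S'\|_{\rm HS}\prec(\lambda KL)^2K\lambda^{4/3}=K^3L^{1/3},\qquad
|\operatorname{tr}(1_\Lambda\dot G)|\prec K^5L^{11/6}. \tag{21}
$$

The derivatives are always bounded by a power of $L$. By (7), any function of $S'$ that is 1-Lipschitz for the Hilbert–Schmidt norm is therefore within $O_\prec(K^3L^{1/3})$ of its mean.

To evaluate the means, make the substitution $\theta_x\to\theta_x+2\vartheta x$ on the relevant arc. It preserves the law of the disorder. It multiplies a $t$-step path from $(x,\sigma_1)$ to $(y,\sigma_2)$ by $e^{i\vartheta(t+\sigma_1x-\sigma_2y)}$. On elements of $S'$ and on diagonal elements of $G$, it thus acts as $z'\to e^{2i\vartheta}z'$. Up to negligible errors, we conclude that

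- $\mathbb ES'=0$ and $\mathbb E\operatorname{tr}(1_\Lambda G)=|\Lambda|$;
- the average over $\arg z$ in (17) and (18) can be omitted after taking expectations.

Now (iv) follows from (21) with damping $1/(kL)$, because then $\operatorname{Re}G\ge ckL\,P$.

Write $\mathbb ET'_{xy}=\bar T(x-y)$. Applying (18) to the cosine and sine of $2\pi x/N_0$ gives $\sum_mm^2\bar T(m)\prec L^2$. The square root of the sum in (ii) is 1-Lipschitz in $S'$, which proves (ii).

Next, $Z=F^m\otimes F^{-m}$ commutes with $V$. Its free version $Z_0=F_0^m\otimes F_0^{-m}$ satisfies $Z_0\iota_1=\iota_1\tau^m$ and $Z_0\iota_2=\iota_2\tau^{-m}$. By (12) and (17),

$$
\mathbb E\|\tau^mS'\tau^m-S'\|_{\rm HS}^2\prec N_0\lambda^2|m|\qquad(|m|\le L). \tag{22}
$$

By concentration, the squared norm itself is $\prec K^2M\le L/K$ for $|m|\le M$. This proves the displayed bound in (i), whose second term is the variance of the shifted matrices.

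Each $\hat S_{xy}$ has negligible mean and is $M^{-1/2}$-Lipschitz in $S'$. Hence $|\hat S_{xy}|\prec K^3L^{1/3}M^{-1/2}\le1/K$.

In the Fourier basis, each element $T'_{pp'}$ is $2N_0^{-1/2}$-Lipschitz in $S'$. Passing to $\hat T$ multiplies it by a normalized Dirichlet kernel in $p+p'$, whose absolute sum is $\prec N_0/M$. Schur's test gives

$$
\|\hat T-\mathbb E\hat T\|\prec(N_0/M)\,N_0^{-1/2}K^3L^{1/3}\le1/K .
$$

For the upper bound in (iii), note from (22) that $\sum_y|\bar T(y)-\bar T(y+2m)|\prec\lambda\sqrt{|m|}$. Averaging over $|m|\le m_0$ bounds $\sum_{y\in Y}\bar T(x-y)$ by $O_\prec(\lambda\sqrt{m_0}+\beta L/m_0)$. Take $m_0=\beta^{2/3}L$.

For the lower bound, let $v<x\le y<v'$ with $v+v'=x+y$. Consider the history in which the particles leave $x$, are reflected once each, at $v$ and $v'$, and meet at $y$ after $t=v'-v$ steps. It contributes the monomial $e^{i(\theta_{v'}-\theta_v)}$ to $S'_{yx}$.

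No other history contributes this monomial. Indeed, the numbers of crossings of the two bonds at a site differ by twice the exponent of its phase. Every bond of $[v,v']$ must therefore be crossed exactly twice, and no other bond at all. Each particle must cross every bond of $[x,y]$, and this forces the history described.

By Parseval's identity, $\bar T(y-x)$ is at least the sum of $\lambda^4(1-\lambda^2)^{2t}|z'|^{2t}$ over these histories with $t\le10L$. For $|x-y|\le5L$ this is at least $c/L$. Both bounds pass to $\mathbb E\hat T$, which is an average of shifts of $\bar T$. ∎

When the damping is removed, narrow two-particle resonances can change individual rows of $S$ completely. We show that they affect few rows in any given region.

**Lemma 3.** *For $z$ uniform on the circle, $\|(S(z)-S')1_J\|_{\rm HS}^2\prec LK^{-1/9}$.*

*Proof.* Put $R=K^{1/3}$ and $k=K^{4/9}$. In terms of $v_{\mu\nu}=\iota^\dagger(\varphi_\mu\wedge\varphi_\nu)$,

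$$
g=\sum_{\mu<\nu}\frac{v_{\mu\nu}v_{\mu\nu}^\dagger}{1-ze^{i(\omega_\mu+\omega_\nu)}} .
$$

Write $g=g_1+g_2$, where $g_1$ contains the terms with denominator at most $1/(kL)$ in modulus. Split $g'=g(z')$ using the same sets of pairs. Summing (14) over spectral arcs gives

$$
\|g_2'\|\prec k,\qquad\|g_2-g_2'\|\prec k^2/K .
$$

By Lemma 1, the elements of $g_2'$ beyond distance $\ell$ are negligible.

For $x\in J$ let $\chi_x=(1-S')e_x$, so that $g'\chi_x=e_x$. By Lemma 2(ii), the total squared weight of these vectors beyond distance $RL$ from $J$ is $\prec L/R^2$. By the pigeonhole principle, there is an arc $I\supset J$, with ends at distance between $RL$ and $2RL$ from $J$, such that the weight within $\ell$ of its ends is $\prec L/R^3$. Now

$$
g1_I\chi_x=e_x+n_x+\delta_x,
$$

where

$$
n_x=g_11_I\chi_x-1_Ig_1'\chi_x,\qquad
\delta_x=(g_2-g_2')1_I\chi_x+[g_2',1_I]\chi_x .
$$

The bounds above give $\sum_x\|\delta_x\|^2\prec Lk^4/K^2+Lk^2/R^3\prec LK^{-1/9}$.

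Consider the pairs in $g_1$ whose two localization arcs share a point of $I$. Let $\mathcal N$ be spanned by their vectors $v_{\mu\nu}$ and $1_Iv_{\mu\nu}$. Every $n_x$ lies in $\mathcal N$ up to a negligible error. Small denominators do not spoil this, since they all exceed $L^{-q}$ except with probability $O(N^2L^{-q})$.

These pairs are concentrated on a deterministic set of $O_\prec(RL^2)$ configurations. Lemma 2(iv) therefore gives $\dim\mathcal N\prec RL/k=LK^{-1/9}$. Applying $g^{-1}=1-S$, we get

$$
(S-S')e_x=(1-S)n_x+(1-S)\delta_x+(1-1_I)\chi_x .
$$

The part of $(S-S')1_J$ orthogonal to $(1-S)\mathcal N$ thus obeys the required bound. The remaining part has squared Hilbert–Schmidt norm at most $4\dim\mathcal N$. ∎

The exceptional rows must now be removed. Closing them may create new exceptional rows, so we need a quantity that decreases during this process.

Let $\alpha\le1/20$ be a small absolute constant, chosen below, and put

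$$
r=K^{\alpha/2},\qquad h=r^{-\alpha/10}.
$$

Let $\check S$ be $\hat S$ with the elements at $|x-y|>rL$ set to zero. Its rows have norm at most one. Also $\|\check S\|\le C\log N$, by the $L^1$ bound on the Dirichlet kernel.

From now on, $S$ and $T$ denote the current matrices on the set $A$ of open channels, starting from $S(z)$. Call $j\in A$ *bad* if

$$
\max_{y\in A}T_{jy}>h\qquad\text{or}\qquad o_j:=\sum_{y\in A}|\check S_{jy}|\,|S_{jy}|<\tfrac14 . \tag{23}
$$

Close a uniformly chosen bad channel, and repeat until none remains.

**Lemma 4.** *At the end of this procedure,*

$$
|J\setminus A|+\sum_{x\in J\cap A,\ y\in A}|S_{xy}-\check S_{xy}|^2\prec Lr^{-1/2}. \tag{24}
$$

*Proof.* For an arc $I$ put $\Phi=\sum_{x,y\in I\cap A}T_{xy}^{1+\alpha}$. We first show that, for small enough $\alpha$, closing any $j\in I$ gives

$$
\mathbb E\,\Delta\Phi\le-\tfrac12\Phi_j,\qquad\Phi_j=\sum_{y\in I\cap A}T_{jy}^{1+\alpha}. \tag{25}
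$$

Let $\gamma=2+2\alpha$. For a constant $c_0$ and a centered complex variable $X$,

$$
\|c_0+X\|_{L^\gamma}^2\le|c_0|^2+(\gamma-1)\|X\|_{L^\gamma}^2 .
$$

Indeed, $\|c_0+sX\|_{L^\gamma}^2$ has derivative zero at $s=0$, and by Hölder's inequality its second derivative is at most $2(\gamma-1)\|X\|_{L^\gamma}^2$.

Applied to (10), this bounds the mean of the new $T_{xy}^{1+\alpha}$ by $k_{xy}^{1+\alpha}$, where

$$
k_{xy}=T_{xy}+b\,p_xp_y,\qquad b=(1+2\alpha)(4^\alpha w)^{1/(1+\alpha)}\le w+C\alpha .
$$

The mean increase from the surviving elements is therefore at most $(1+\alpha)b\sum p_xp_yk_{xy}^\alpha$.

Let $\Pi=\sum_{x\in I\cap A,\,x\ne j}p_x^{1+\alpha}\le1$. The row sums of $k$ are at most $3$. The weighted arithmetic–geometric mean inequality, followed by Cauchy–Schwarz, gives

$$
\sum p_xp_yk_{xy}^\alpha\le\alpha\sum k_{xy}(p_xp_y)^{(1+\alpha)/2}+(1-\alpha)\Big(\sum p_x^{1+\alpha/2}\Big)^2\le(1+2\alpha)\Pi .
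$$

So the increase is at most $(w+C\alpha)\Pi$. Deleting row and column $j$ subtracts $\Phi_j+w^{1+\alpha}\Pi$. Since $w-w^{1+\alpha}\le\alpha$ and

$$
\Phi_j=(1-w)^{1+\alpha}+w^{1+\alpha}\Pi\ge\Pi/2,
$$

(25) follows.

To control fluctuations we discard the very small elements. Let $\kappa=h^{3/(2\alpha)}=r^{-3/20}$. Define $\tilde\Phi$ by multiplying each term of $\Phi$ by a fixed smooth function of $|S_{xy}|/\kappa$, which rises from zero on $[0,1/2]$ to one on $[1,\infty)$.

The discarded part of each term is at most $h^3|S_{xy}|^2$ and has Hessian $O(h^3)$. Hence (25) holds for $\tilde\Phi$ up to $O(h^3)$. The retained part has bounded Hessian, and gradient at most $CT_{xy}/\kappa$. Since $\|T\|\le1$, this has two consequences:

- every increment of $\tilde\Phi$ is $O(1/\kappa)$;
- for $j\notin I$, $\mathbb E\Delta\tilde\Phi\le C_0w\big(\sum_{x\in I}p_x\big)^2$.

To treat the second condition in (23), define

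$$
\Psi=\sum_{x\in I\cap A}\Big(1-\operatorname{Re}\sum_{y\in A}\overline{\check S_{xy}}S_{xy}\Big)\ \ge\ \tfrac12\sum_{x\in I\cap A,\ y\in A}|S_{xy}-\check S_{xy}|^2 .
$$

Its increments are $O(\log N)$. Its mean increment comes only from deleting a row and a column, and is always at most $1$. The mean increment is at most $-1+2o_j$ for $j\in I$, and it is zero if $j$ is farther than $rL$ from $I$.

Let $I^+$ and $I^-$ be $I$ enlarged and shortened by $rL$ at both ends. Let $f^+$ fall linearly from $1$ on $I$ to $0$ outside $I^+$. Let $f^-$ fall linearly from $1$ on $I^-$ to $0$ outside $I$. Put

$$
\Omega=\tilde\Phi+\tfrac18h^2\Psi+C_0\,\mathcal E(f^+)+\mathcal E(f^-)\ge0 .
$$

When a bad channel $j$ is closed, there are three cases.

- If $j\notin I^+$, then $\mathbb E\Delta\Omega\le0$, by (11) for $f^+$.
- If $j\in I^+\setminus I^-$, then $\mathbb E\Delta\Omega\le C$.
- If $j\in I^-$, then $\mathbb E\Delta\Omega\le-h^2/20$. When $T_{jy}>h$ with $y\in I$, this follows from (25). When $T_{jy}>h$ with $y\notin I$, the mean of $\mathcal E(f^-)$ drops by at least $wp_y^2\ge h^2$. When $o_j<1/4$, the decrease comes from $\Psi$.

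Take for $I$ the $(2k+1)rL$-neighborhood of $J$, with $0\le k\le h^{-3}$. By Lemmas 2(i), 2(ii) and 3, the initial value satisfies

$$
\Omega\prec|I|\big(K^{-2\alpha}+K^{-1/18}+r^{-2}\big)\prec h^{-3}L/r .
$$

For $\tilde\Phi$ we used $|S_{xy}|^{2+2\alpha}\le C|S_{xy}-\hat S_{xy}|^2+C|\hat S_{xy}|^{2+2\alpha}$, and for $\Psi$ we used Cauchy–Schwarz.

There are at most $N$ steps. By (6), the martingale part of $\Omega$ is $\prec\sqrt N/\kappa\le L/r$, where we use $N\le L^{2-\varepsilon}$.

Let $n_k$ count the closed channels within $2krL$ of $J$. We have shown that, simultaneously for all these $k$,

$$
\Omega_{\rm final}+\frac{h^2}{20}n_k\le B+C(n_{k+1}-n_k),\qquad B\prec h^{-3}L/r .
$$

If $n_k-20B/h^2$ is positive, it grows by a factor $1+ch^2$ at each subsequent $k$. Since $n_k\le N$ and $1/h$ is a positive power of $L$, this forces $n_1\prec h^{-5}L/r$. The inequality for $k=0$ then gives $\Psi\prec h^{-7}L/r$. As $h^{-7}\le r^{1/2}$, (24) follows. ∎

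Denote the final objects by $A_*$, $T_*$ and $\mathcal E_*$. The surviving channels form a well-connected resistor network.

**Lemma 5.** *With high probability the network $T_*$ is connected, and every real $v$ on $A_*$ with $\sum_xv_x=0$ satisfies*

$$
\langle v,(1-T_*)^{-1}v\rangle\le\|v\|^2+Ch\|v\|_1^2 . \tag{26}
$$

*Proof.* Write $T_*(Y,Y')=\sum_{x\in Y,\,y\in Y'}(T_*)_{xy}$. Partition the ring into arcs of length between $L$ and $2L$, and let $J_i$ be their intersections with $A_*$. If $Y$ and $Y'$ lie in the same or in adjacent $J_i$, Lemma 2 and (24) give

$$
T_*(Y,Y')\ge c|Y||Y'|/L-O_\prec(Lr^{-1/4}). \tag{27}
$$

We claim that any set $Y$ containing at most half of each $J_i$ satisfies

$$
T_*(Y,A_*\setminus Y)\ge c|Y| . \tag{28}
$$

Split $Y=Y_1\cup Y_2$, where $Y_1$ is the part in those $J_i$ with $|Y\cap J_i|\ge Lr^{-1/8}$. By (27), $T_*(Y_1,A_*\setminus Y)\ge c|Y_1|$.

For the sparse part, Lemma 2(i) and (iii) give $\hat T(Y_2,Y_2)=o(|Y_2|)$. Sum the inequality $o_x\ge1/4$ over $Y_2$ and apply Cauchy–Schwarz:

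$$
\tfrac14|Y_2|^{1/2}\le\hat T(Y_2,Y_2)^{1/2}+T_*(Y_2,A_*\setminus Y_2)^{1/2}.
$$

Hence $T_*(Y_2,A_*\setminus Y)\ge|Y_2|/20-|Y_1|$. The two bounds together imply (28).

Given a real $f$, let $m_i$ be a median of $f$ on $J_i$. By (27), $L\sum_i(m_{i+1}-m_i)^2\le C\mathcal E_*(f)$, so

$$
(\max_im_i-\min_im_i)^2\le CNL^{-2}\mathcal E_*(f)\le Ch\,\mathcal E_*(f).
$$

Estimate (28) applies to the level sets of $(f-\max m_i)_+$ and $(\min m_i-f)_+$. By Cheeger's inequality, both functions have squared norm at most $C\mathcal E_*(f)$. Therefore

$$
\langle v,f\rangle^2\le C\big(\|v\|^2+h\|v\|_1^2\big)\mathcal E_*(f).
$$

This is (26) with an extra constant in front of $\|v\|^2$. To remove it, write

$$
(1-T_*)^{-1}=1+T_*+T_*(1-T_*)^{-1}T_* .
$$

All elements of $T_*$ are at most $h$. Thus $\langle v,T_*v\rangle$ and $\|T_*v\|^2$ are at most $h\|v\|_1^2$, while $\|T_*v\|_1\le\|v\|_1$. ∎

The phases of the channels in $A_*$ have not yet been revealed. We now close these channels in uniformly random order.

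**Lemma 6.** *Fix $0<b<1$. With high probability, all elements of $S$ are $o(1)$ when $\lceil L^b\rceil$ channels remain open.*

*Proof.* Condition on a first stage for which (24) and (26) hold. Index the second stage by the number $n\ge L^b$ of open channels. Put $h_n=h+1/n$, and let $\Theta$ be a positive power of $L$ so small that $\Theta^{10}h_n\le1$ throughout.

For a real function $f$ on $A_*$, define

$$
\mathcal M(f)=\mathcal E(f)+\sum_{j}w\,(f_j-\bar f)^2 .
$$

The sum runs over the channels closed in this stage, each term being evaluated at the time of closing. By (11), $\mathcal M$ is a martingale. Its minimum over the values of $f$ on the closed channels is $\mathcal E(f)$.

Let $I_x=\sum_yT_{xy}^2$. We stop at the first violation of

$$
T_{xy}\le m:=\Theta^2h_n,\qquad I_x\le\Theta h_n,\qquad\tfrac9{10}\mathcal E_*\le\mathcal M\le\tfrac{11}{10}\mathcal E_* . \tag{29}
$$

All three conditions hold initially. We show that each holds with room to spare, up to and including the stopping time. A quantity indexed by $x$ or $y$ is frozen when that channel is closed. Before stopping, $w=1-o(1)$ and $|\zeta|\le2$.

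By (10), $S_{xy}$ is a martingale with increments $O(m)$. Its conditional variance per step is at most $Cn^{-1}\sum_jT_{xj}T_{jy}\le C\Theta h_n/n$. By (6), $T_{xy}\prec\Theta h_n$, which improves the first condition.

For the third condition, put $e_j(f)=\sum_{x\ne j}T_{xj}(f_x-\bar f)^2$ and $v_x=T_{xj}(f_x-\bar f)$ for open $x\ne j$. Then

$$
\sum_xv_x=0,\qquad\langle v,f\rangle=e_j(f),\qquad\|v\|^2\le m\,e_j(f),\qquad\|v\|_1^2\le e_j(f).
$$

By (26), $e_j\le Cm\,\mathcal E_*$. By (11), the bilinear form $\Delta\mathcal M(f,f')$ is bounded by $C\sqrt{e_j(f)e_j(f')}$. Also $\sum_je_j\le2\mathcal E\le3\mathcal E_*$.

In the inner product $\mathcal E_*$, the increments of $\mathcal M$ therefore have norm $O(m)$ and conditional variance $O(m/n)$. By (6), $\mathcal M-\mathcal E_*$ has norm $\prec\sqrt m$, which improves the third condition.

It remains to control $I_x$. The third condition and the minimum property of $\mathcal M$ show that (26) holds for the current $T$, with an extra factor $10/9$. On vectors of sum zero, $T\le(1-T)^{-1}-1$. For any probability vector $q$ it follows that

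$$
\langle q,Tq\rangle\le\tfrac19\|q\|^2+Ch_n .
$$

Take $q_y=T_{xy}$ and expand $|S_{xy}+\zeta S_{xj}S_{jy}|^4$. Using $\mathbb E\zeta=\mathbb E\zeta^2=0$, and averaging over $j$, we find

$$
n\,\mathbb E\Delta I_x\le-I_x+T_{xx}^2+(4+o(1))\langle q,Tq\rangle+C\sqrt m\,I_x\le Ch_n .
$$

The first two terms come from the deleted column. The term $C\sqrt m\,I_x$ bounds the contributions of third and fourth order in $\zeta$, by Young's inequality. The accumulated drift is thus at most $Ch_n\log N$.

The same expansion gives

$$
|\Delta I_x|\le C|S_{xj}|\,\Big|\sum_yT_{xy}\overline{S_{xy}}S_{jy}\Big|+CmT_{xj}.
$$

By unitarity, the squared moduli of the inner sums add up over $j$ to $\sum_yT_{xy}^3\le m^2$. The increments are therefore $O(m^{3/2})$, with conditional variance $O(m^3/n)$. By (6), the fluctuation of $I_x$ is $\prec m^{3/2}\le h_n$. Hence $I_x\prec h_n$, which improves the second condition. With high probability the process is never stopped. ∎

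We can now complete the proof of part (a). By (19), we may run both closing stages at the eigenvalue of the pair state, using an independent copy of $d_0$ if channel $0$ is closed. The first stage is translation invariant in law. By (24), channel $0$ survives it with probability $1-o(1)$.

In the second stage, condition channel $0$ to remain open until $n=\lceil L^b\rceil$ channels are left. This event has probability at least $1/N$, so Lemma 6 still applies. Let $A'$ be the other $n-1$ open channels. The true value of $d_0$ has not been used, and the pair state satisfies $u=Sdu$ on $A'\cup\{0\}$. Since $S_{00}=o(1)$,

$$
|u_0|^2\le2\sum_{j\in A'}|u_j|^2 .
$$

The phases on $A'$ are unrevealed. With probability $1-O(1/n)$ they all satisfy $|d_j-1|\ge n^{-2}$, and then $|u_j|\le n^2|\chi_j|$.

Given the pair state and the first stage, $A'$ is a uniformly random subset of $A_*\setminus\{0\}$. By Markov's inequality,

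$$
\sum_{j\in A'}|\chi_j|^2\le n^2\|\chi\|^2/N
$$

with probability $1-o(1)$.

Finally, (9) gives

$$
\sum_{s<t}(zV)^s\iota\chi=\big(1-(zV)^t\big)D\psi ,
$$

which has norm at most $2$. Taking $t\asymp L^{1-b}$ in (13), we obtain $\|\chi\|^2\le CL^{b-1}$. Altogether,

$$
|\psi(0)|^2=|u_0|^2\le\frac{CL^{7b}}{NL}
$$

with probability tending to one. The choice $b<\min(a/7,1)$ proves (4).

For the size of the pair, expand $D\psi=G\iota\chi$ in the states $\varphi_\mu\wedge\varphi_\nu$. If the two localization arcs are disjoint, the coefficient is negligible, by Lemma 1 and (19). If they meet, the state has negligible weight at separations above $2\ell$. Since $2\ell\ll L^{1+a}$, the theorem is proved. ∎

In conclusion, an on-site Cauchy random interaction carries a pair of size $L^{1+o(1)}$ over $NL^{-o(1)}$ sites of a disordered ring, for $L^{1+\varepsilon}\le N\le L^{2-\varepsilon}$, although each particle alone is localized on the scale $L$. The exponent $2$ arises from a classical network whose resistance is of order $N/L^2$, up to factors $L^{o(1)}$. The proof uses discrete time, weak backscattering and the independence of the interaction strengths. It does not treat a constant Hubbard interaction, and (5) gives only power-law decay beyond $L^2$.

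---

[1] O. N. Dorokhov, Sov. Phys. JETP **71**, 360 (1990); D. L. Shepelyansky, Phys. Rev. Lett. **73**, 2607 (1994); Y. Imry, Europhys. Lett. **30**, 405 (1995).

[2] K. Frahm, A. Müller-Groeling and J.-L. Pichard, Phys. Rev. Lett. **76**, 1509 (1996); K. M. Frahm, Eur. Phys. J. B **89**, 115 (2016).

[3] F. von Oppen, T. Wettig and J. Müller, Phys. Rev. Lett. **76**, 491 (1996).

[4] M. Malishava, I. Vakulchyk, M. Fistul and S. Flach, Phys. Rev. B **101**, 144201 (2020).

[5] R. A. Römer and M. Schreiber, Phys. Rev. Lett. **78**, 515 (1997); I. V. Ponomarev and P. G. Silvestrov, Phys. Rev. B **56**, 3742 (1997).

[6] V. Chulaevsky and Y. Suhov, Math. Phys. Anal. Geom. **12**, 117 (2009); M. Aizenman and S. Warzel, Commun. Math. Phys. **290**, 903 (2009).

[7] K. M. Frahm, *Localization and absence of Breit-Wigner form for Cauchy random band matrices*, arXiv preprint (2001). The Cauchy diagonal goes back to P. Lloyd, J. Phys. C **2**, 1717 (1969).

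[8] H.-T. Yau and J. Yin, *Delocalization of one-dimensional random band matrices*, arXiv:2501.01718.

[9] C. Sabot, *On a strange similarity between the $\mathbb H^{2|2}$-model and the Anderson model with Cauchy potential*, arXiv:2611.27863.

[10] OpenAI, *Pure-point spectrum for the two-dimensional Anderson model at every positive disorder*, preprint, github.com/openai/math (2026).

[11] OpenAI, *Absolutely continuous spectrum for weak-disorder Anderson models in dimensions at least three*, preprint, github.com/openai/math (2026).

[12] R. Kyng and S. Sachdeva, *Approximate Gaussian elimination for Laplacians: fast, sparse, and simple*, Proc. FOCS (2016).

[13] J. A. Tropp, Electron. Commun. Probab. **16**, 262 (2011).

[14] S. Aida and D. Stroock, Math. Res. Lett. **1**, 75 (1994).

[15] A. Black, R. Drogin and F. Hernández, *Self-consistent equations and quantum diffusion for the Anderson model*, preprint (2025), and their earlier work cited there.
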